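# On the design-adaptivity and efficiency of penalized least squares

Claude

*Autonomous unpublished manuscript*

## Summary

P-splines are not design-adaptive, and they lose accuracy at the boundary. We ask whether another penalty could remove these defects. The penalty may be any nonnegative quadratic form that does not depend on the responses, and the design has a continuous positive limiting density on the $d$-dimensional unit cube. For unweighted univariate fits, a nondegenerate second-order bias always depends on that density. We measure efficiency by the maximum pointwise risk over the Sacks–Ylvisaker class of smoothness $\beta$, relative to the best linear estimator and averaged over all design points. The best attainable efficiency, both for symmetric smoothers and for penalized least squares, is given by a convex variational problem that does not involve the design. Symmetry costs nothing unless $\beta$ is an even integer, and at $\beta=2$ the best efficiency of a symmetric smoother is exactly $2^{-2d/(d+4)}$. Penalized least squares can be fully efficient if and only if $\beta\leqslant(3-d)/2$. When $d=1$ and $\beta=2$, its best efficiency lies between 0·749 and 0·758.

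*Some key words*: Admissibility; Boundary bias; Equivalent kernel; Linear minimax risk; P-spline; Positive-definite kernel; Symmetric smoother.

## 1. Introduction

Consider the regression model $y_i=f(x_i)+\epsilon_i$, $i=1,\ldots,n$, with distinct design points $x_i\in[0,1]^d$ and uncorrelated errors of mean zero and variance $\sigma^2>0$. A penalized least-squares estimator minimizes

$$\sum_{i=1}^n w_i\{y_i-\phi(x_i)\}^2+Q(\phi)\tag{1}$$

over a linear space of functions $\phi$, where $Q$ is a nonnegative quadratic form. The space, the penalty and the weights may depend on $n$ and on the design, but not on the responses. The weights lie between two fixed positive constants, and usually $w_i=1$. Examples are the P-splines of Eilers & Marx (1996) with any degree and knots, smoothing splines, kernel ridge regression and Gaussian process posterior means.

Li & Ruppert (2008) showed that a P-spline with a first-order penalty behaves like a Laplace kernel smoother. They concluded that it is not design-adaptive in the sense of Fan (1992): with knots at sample quantiles its bias involves the design density, and its bias is of larger order at the boundary. Local linear regression has neither defect, and with the Epanechnikov kernel it attains the linear minimax risk (Fan, 1993). Are these defects due to the difference penalty, or are they shared by every estimator of the form (1)? If they are shared, how much do they cost?

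We answer both questions. In § 2 we show that the density term in Li and Ruppert's bias is forced by the symmetry of the smoother matrix. In § 3 we find the smallest pointwise maximum risk, averaged over the design, that any penalty can achieve. One surprise is a parity effect: symmetry causes a loss exactly when the smoothness is an even integer, which includes the case studied by Fan. A second loss arises because the eigenvalues of a penalized smoother lie in $[0,1]$. Both losses disappear only when $d=1$ and $\beta\leqslant1$, or $d=2$ and $\beta\leqslant1/2$.

Earlier pointwise theory treats particular penalties. Equivalent kernels were found by Silverman (1984) for smoothing splines, by Wang et al. (2011) and Xiao et al. (2012) for general P-splines, and by Wang et al. (2013) for spatially varying penalties; see also Schwarz & Krivobokova (2016). Rice & Rosenblatt (1983) identified the boundary bias of smoothing splines, and Oehlert (1992) reduced it by modifying the penalty. The linear minimax benchmark is due to Sacks & Ylvisaker (1978, 1981); see also Donoho & Liu (1991) and Fan et al. (1997).

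Closest in spirit are Cohen (1966) and Cline (1988), who showed that admissibility requires a symmetric matrix, or a kernel whose Fourier transform lies in $[0,1]$, and Linton (2001), who studied the effect of symmetrizing smoother weights. Wardetzky et al. (2007) found a related conflict between symmetry, locality, positivity and linear precision for discrete Laplacians. We know of no earlier result that gives the best pointwise efficiency over all penalties.

## 2. Design-adaptivity

### 2·1. *Overview*

The fitted values from (1) are $Sy$ for a matrix $S$. Put $W=\operatorname{diag}(w_i)$, and call $S$ *symmetric* if $WS$ is a symmetric matrix. The matrices that arise from (1) are exactly the symmetric ones with

$$0\leqslant WS\leqslant W\tag{2}$$

in the sense of quadratic forms. Indeed, given such an $S$, one may use its range as the model space and $Q(\phi)=\phi'W(S^{-1}-I)\phi$ as the penalty; see Buja et al. (1989).

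We identify a function with its vector of values at the design points. Throughout, the empirical distribution of the design converges weakly to a density $g$ that is continuous and positive on $[0,1]^d$.

### 2·2. *The bias of a symmetric smoother*

THEOREM 1. *Let $S$ be symmetric. Suppose that there are numbers $e_n>0$ and a linear differential operator $\mathcal B$ with continuous coefficients such that, for every smooth $f$,*

$$(Sf-f)(x_i)=e_n\{\mathcal Bf(x_i)+o(1)\}\tag{3}$$

*uniformly on compact subsets of $(0,1)^d$.*

(i) *If $w_i=1$, then $g\mathcal B$ equals its formal adjoint on $(0,1)^d$. In particular, if $d=1$ and $\mathcal Bf=af''+bf'$, then $bg=(ag)'$.*

(ii) *If $d=1$, if (3) holds uniformly over all design points, and if $\mathcal Bf=af^{(k)}$ with $k\geqslant1$, then $a=0$.*

All proofs are in the Appendix.

If $a$ has no zeros, a given pair $(a,b)$ satisfies $bg=(ag)'$ for at most one density $g$. No unweighted penalized estimator therefore has such a bias that is the same for two different design densities. Smooth weights $w_i=w(x_i)$ replace $g$ by $wg$ in (i), but they do not affect (ii): a bias proportional to $f''$ can never hold up to the boundary.

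*Example* 1. In equation (27) of Li & Ruppert (2008), $a=h^2/g^2$. Part (i) gives $b=-h^2g'/g^3$, which is the other term of their formula. Every unweighted penalized estimator with a second-order bias and this $a$ must have the same $b$.

## 3. Efficiency

### 3·1. *Overview*

Fix $\beta>0$ and $C>0$. Let $\mathcal F(x)$ be the class of functions $f$ such that $|f(z)-p(z)|\leqslant C|z-x|^\beta$ for all $z$ and some polynomial $p$ of degree less than $\beta$. For $\beta=2$ this is the class used by Fan (1992).

Let $R_n(x_i)$ be the maximum mean squared error of $(Sy)_i$ over $\mathcal F(x_i)$. It is infinite unless row $i$ reproduces polynomials of degree less than $\beta$, in which case

$$R_n(x_i)=C^2\Big(\sum_j|S_{ij}|\,|x_j-x_i|^\beta\Big)^2+\sigma^2\sum_jS_{ij}^2 .$$

Put $h_n=n^{-1/(2\beta+d)}$. From now on we assume that, for each $\varepsilon>0$,

$$\frac{\#\{i:x_i\in G\}}{n\int_G g}\to1\tag{4}$$

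uniformly over cubes $G\subset[0,1]^d$ that are parallel to the axes and have side at least $\varepsilon h_n$. This holds for univariate designs at the quantiles of $g$, and almost surely for a random sample from $g$.

Define the local bandwidth, the standardized risk and its average by

$$h(x)=\Big\{\frac{\sigma^2}{nC^2g(x)}\Big\}^{1/(2\beta+d)},\qquad r_i=\frac{R_n(x_i)}{C^2h(x_i)^{2\beta}},\qquad \bar r_n=\sum_i\pi_ir_i .$$

Here $\pi_i\propto w_ih(x_i)^\beta$ and $\sum\pi_i=1$. For an unweighted fit with constant $g$, $\bar r_n$ is the ordinary average.

Let $\mathcal H$ be the set of kernels $H\in L^2(\mathbb R^d)$ such that $\int|H(u)||u|^\beta du<\infty$, $\int H=1$, and $\int H(u)u^\alpha du=0$ for $0<|\alpha|<\beta$. Write $\|H\|$ for the $L^2$ norm and $\tilde H(\omega)=\int H(u)e^{-\mathrm i\omega'u}du$ for the Fourier transform, and put

$$B(H)=\int|H(u)||u|^\beta du,\qquad M(H)=\int H(u)|u|^\beta du .$$

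A smoother with equivalent kernel $H$ and bandwidth $h(x)$ has standardized risk

$$J(H)=B(H)^2+\|H\|^2 .$$

### 3·2. *The effect of symmetry*

Suppose that $\beta$ is an even integer, that $S$ is symmetric and that every $R_n(x_i)$ is finite. Let $q(z)=|z|^\beta$. Then $|z-x_i|^\beta-q(z)$ is a polynomial in $z$ of degree less than $\beta$, and so

$$\sum_{i,j}w_iS_{ij}|x_j-x_i|^\beta=\sum_iw_i(Sq-q)(x_i)=\sum_iw_iq(x_i)(S1-1)(x_i)=0.\tag{5}$$

Thus, in total, the negative entries of $S$ contribute as much to the worst-case bias as the positive entries do. A nonzero moment $M(H)$ has to be cancelled by small weights at distant points, which are invisible in the equivalent kernel but add to the bias. This suggests the functional

$$J^*(H)=\{B(H)+|M(H)|\}^2+\|H\|^2\qquad(\beta=2,4,\ldots).$$

For all other $\beta$, put $J^*=J$. Define

$$V_0=\min_{H\in\mathcal H}J(H),\qquad V_1=\min_{H\in\mathcal H}J^*(H),\qquad V_2=\min_{H\in\mathcal H,\ 0\leqslant\tilde H\leqslant1}J^*(H).$$

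These constants depend only on $\beta$ and $d$.

### 3·3. *The best attainable risk*

Let $\mathcal S_0$ be the class of all linear smoothers, for which we take $w_i=1$. Let $\mathcal S_1$ be the class of symmetric smoothers and $\mathcal S_2$ the class of penalized least-squares smoothers.

THEOREM 2. *Assume (4), and let $k\in\{0,1,2\}$.*

(i) *Every sequence of smoothers in $\mathcal S_k$ satisfies $\liminf\bar r_n\geqslant V_k$.*

(ii) *There is a sequence in $\mathcal S_k$, with $w_i=1$, such that $\max_ir_i=O(1)$ and $r_i\leqslant V_k+o(1)$ uniformly on compact subsets of $(0,1)^d$. For this sequence $\bar r_n\to V_k$.*

The case $k=0$ is the classical benchmark. The best efficiencies of symmetric and penalized smoothers are therefore $V_0/V_1$ and $V_0/V_2$, whatever the design density.

The choice of the $\pi_i$ is not essential to the interpretation. Suppose that a sequence in $\mathcal S_k$ has the optimal rate everywhere, so that $\max_ir_i=O(1)$. Then (i) implies that, for each $\varepsilon>0$, the proportion of design points with $r_i>V_k-\varepsilon$ stays bounded away from zero.

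THEOREM 3. *The constants have the following properties.*

(i) *$V_1=V_0$ if and only if $\beta$ is not an even integer.*

(ii) *If $\beta=2$, then $V_0/V_2<V_0/V_1=2^{-2d/(d+4)}$. If also $d=1$, then $V_0/V_2\geqslant(243/500)^{2/5}>$ 0·749.*

(iii) *$V_2=V_0$ if and only if $\beta\leqslant(3-d)/2$.*

For $\beta=2$, the bound $V_0/V_1$ is 0·758, 0·630 and 0·552 in dimensions one, two and three. It tends to $1/4$ as $d\to\infty$.

*Example* 2. Let $d=1$ and $\beta=2$. With its best bandwidth, a kernel $H$ has efficiency $[9/\{125B(H)\|H\|^4\}]^{2/5}$.

For the Laplace kernel of a first-order P-spline this is 0·802, which exceeds 0·758. Hence no change to the corners of the penalty matrix, or to any other part of it, can give the optimal rate at the boundary while retaining the risk of this kernel in the interior.

The kernel $e^{-|u|}(\cos u+\sin|u|)/2$ of a second-order P-spline has $M(H)=0$ and efficiency 0·608. A better penalty can raise this figure to at least 0·749, but not to 0·758.

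### 3·4. *Estimation at interior points only*

One might give up the boundary in the hope of full efficiency elsewhere. For even $\beta$ and unweighted fits, this cannot succeed unless the design is uniform.

THEOREM 4. *Assume (4), and let $\beta$ be an even integer. Suppose that a sequence of symmetric smoothers with $w_i=1$ satisfies $r_i\leqslant V_0+o(1)$ uniformly on compact subsets of $(0,1)^d$. Then $g$ is constant.*

### 3·5. *Functions with a bounded second derivative*

The class $\mathcal F(x)$ contains functions that are rough away from $x$. Some loss remains when these are excluded.

THEOREM 5. *Assume (4), with $d=1$ and $\beta=2$. Define $\bar r_n^{\,\circ}$ as $\bar r_n$, but with each $\mathcal F(x_i)$ replaced by the smaller class $\{f:|f''|\leqslant2C\}$. Every sequence of symmetric smoothers satisfies $\liminf\bar r_n^{\,\circ}\geqslant$ 1·08 $V_0$.*

By Theorem 2, an unrestricted linear smoother achieves $\limsup\bar r_n^{\,\circ}\leqslant V_0$.

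## 4. Concluding remarks

### 4·1. *Admissibility*

With Gaussian errors, an admissible linear estimator of $\{f(x_1),\ldots,f(x_n)\}$ under total squared error has a symmetric matrix with eigenvalues in $[0,1]$ (Cohen, 1966). Theorems 2 and 3 therefore show that no sequence of admissible linear smoothers is fully efficient when $\beta>(3-d)/2$. The conflict is specific to pointwise risk. For integrated risk over Sobolev balls, the minimax linear estimator is itself a symmetric shrinkage smoother (Speckman, 1985).

### 4·2. *Limitations*

We have not evaluated $V_2$ in closed form when it exceeds $V_0$, and we do not claim that the constant in Theorem 5 is sharp. Penalties selected from the responses give nonlinear estimators and are not covered. The smoothers in Theorem 2(ii) show what is possible in the limit; they are not proposed for practical use.

## Appendix

### *Technical details*

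The letter $A$ denotes constants that depend only on $\beta$, $d$, $C$, $\sigma$, $g$ and the bounds on the weights.

*Proof of Theorem* 1. By symmetry,

$$\sum_iw_i\psi(x_i)(S\phi-\phi)(x_i)=\sum_iw_i\phi(x_i)(S\psi-\psi)(x_i).$$

Along a subsequence, $n^{-1}\sum w_i\delta_{x_i}$ converges weakly to a measure with a bounded density $\gamma$ that is bounded away from zero. If $w_i=1$, then $\gamma=g$. Dividing by $ne_n$ gives $\int\gamma\psi\mathcal B\phi=\int\gamma\phi\mathcal B\psi$ for smooth $\phi$ and $\psi$ with compact support in $(0,1)^d$.

This proves the first claim in (i), with coefficients understood as distributions. For $\mathcal Bf=af''+bf'$, the first-order coefficient of the adjoint of $g\mathcal B$ is $2(ag)'-bg$. Equating it to $bg$ gives the second claim.

In (ii) we may take $\psi=1$ and any polynomial $\phi$. Then $\int\gamma a\phi^{(k)}=0$ for all such $\phi$, so $a=0$. □

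For the remaining proofs, represent row $i$ by the signed measure $\nu_i$ that has mass $S_{ij}$ at $(x_j-x_i)/h(x_i)$. When the risk is finite, $r_i=b_i^2+v_i$, where

$$b_i=\int|u|^\beta d|\nu_i|,\qquad v_i=ng(x_i)h(x_i)^d\sum_jS_{ij}^2 .$$

By (4) and the Cauchy–Schwarz inequality, each continuous $\phi$ with compact support satisfies

$$\int|\phi|\,d|\nu_i|\leqslant v_i^{1/2}\{\|\phi\|+o(1)\}\tag{A1}$$

uniformly in $i$. Since $|\nu_i|(|u|>t)\leqslant b_it^{-\beta}$, we also have $|\nu_i|(\mathbb R^d)\leqslant Ar_i^{1/2}$ for large $n$.

PROPOSITION A1. *Let $\pi_i$ be any probability weights such that $\sum\pi_ir_i$ is bounded, and put $\nu^\pm=\sum\pi_i\nu_i^\pm$. Along a subsequence, $\nu^+-\nu^-$ converges weakly to a measure with density $H\in\mathcal H$, and*

$$\|H\|^2\leqslant\liminf\sum_i\pi_iv_i,\qquad\int H_\pm|u|^\beta du\leqslant\liminf\int|u|^\beta d\nu^\pm .$$

*Proof.* The measures $\nu^\pm$ have bounded masses and bounded moments of order $\beta$. They are therefore tight, and monomials of degree less than $\beta$ are uniformly integrable. Take a subsequence along which both converge weakly.

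By (A1) and Jensen's inequality, the difference of the limits has a density $H$ satisfying the first bound. It inherits the moment conditions from the $\nu_i$. The measures $H_\pm du$ are dominated by the limits of $\nu^\pm$, which gives the second bound. □

PROPOSITION A2. *Each of the minima $V_0$, $V_1$ and $V_2$ is attained by a unique kernel, which is radial. The minimizer of $J$ is*

$$H_0(u)=\operatorname{sgn}\{p(u)\}\{|p(u)|-b|u|^\beta\}_+,\tag{A2}$$

*where $b>0$ and $p$ is a polynomial in $|u|^2$ with at most $\lceil\beta/2\rceil$ terms and of degree less than $\beta$ in $u$. If $\beta$ is even, then $M(H_0)\neq0$.*

*Proof.* The feasible sets are nonempty, since they contain every radial Schwartz function whose Fourier transform lies in $[0,1]$ and equals 1 near zero. Note that

$$B(H)+|M(H)|=2\max\Big(\int H_+|u|^\beta du,\ \int H_-|u|^\beta du\Big).\tag{A3}$$

Thus $J$ and $J^*$ are strictly convex, rotation-invariant and weakly lower semicontinuous on $L^2$. A bound on $B(H)$ controls the tails, so the constraints pass to weak limits of minimizing sequences. This gives existence, uniqueness and radial symmetry.

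The functional $J$ is convex and continuous for the norm $\|H\|+B(H)$, and there are finitely many continuous linear constraints. The multiplier rule gives

$$H_0(u)+B(H_0)|u|^\beta s(u)=p(u),$$

where $p$ is a polynomial of degree less than $\beta$, $|s|\leqslant1$, and $s=\operatorname{sgn}H_0$ wherever $H_0\neq0$. Averaging over rotations makes $p$ radial, and (A2) follows.

Suppose that $\beta$ is even and $M(H_0)=0$. The polynomial $|u|^2p(u)$ is radial, has degree at most $\beta$ and vanishes at zero, so $\int H_0p|u|^2du=0$. This is impossible, because $H_0p\geqslant0$ and $H_0p$ is not identically zero. □

*Proof of Theorem* 2(i). We may pass to a subsequence along which $\bar r_n$ converges to a finite lower limit. Let $H$ be given by Proposition A1. Jensen's inequality gives $J(H)\leqslant\lim\bar r_n$.

If $\beta$ is even and $S$ is symmetric, then (5) and the choice $\pi_i\propto w_ih(x_i)^\beta$ give

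$$\int|u|^\beta d\nu^+=\int|u|^\beta d\nu^-=\tfrac12\sum_i\pi_ib_i .$$

By (A3), $J^*(H)\leqslant\lim\bar r_n$. This settles $k=0$ and $k=1$.

For $k=2$ it remains to show that $0\leqslant\Re\tilde H\leqslant1$, since $H$ may then be replaced by its even part. Partition $[0,1]^d$ into equal cubes $G$ of side $\ell_n$, where $\ell_n\to0$ and $\ell_n/h_n\to\infty$. Let $h_G$ be the value of $h$ at the centre of $G$. Applying (2) to the vector with entries $I(x_j\in G)\exp(\mathrm i\omega'x_j/h_G)$ gives

$$0\leqslant\sum_{x_i,x_j\in G}w_iS_{ij}\cos\{\omega'(x_j-x_i)/h_G\}\leqslant\sum_{x_i\in G}w_i .$$

Multiply by $h_G^\beta$, sum over $G$, and divide by the resulting right-hand side. We obtain a number in $[0,1]$, which we compare with $\sum_i\pi_i\int\cos(\omega'u)\,d\nu_i$.

Fix $t>0$. Entries with $|x_j-x_i|>th(x_i)$ contribute $O(t^{-\beta})$ to either expression. Rows within distance $th(x_i)$ of the boundary of their cube have total weight $o(1)$ by (4). They contribute $o(1)$, by the Cauchy–Schwarz inequality and the bound $|\nu_i|(\mathbb R^d)\leqslant Ar_i^{1/2}$. For the remaining entries, $x_j$ lies in the same cube as $x_i$, and $h_G/h(x_i)\to1$ uniformly. Letting $n\to\infty$ and then $t\to\infty$ proves the claim. □

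The upper bound needs two more results. The first cancels most of $M(H)$ at the cost allowed by $J^*$, without violating the constraint on $\tilde H$.

PROPOSITION A3. *Let $k\in\{1,2\}$ and $\eta>0$. There is a bounded, continuous, radial $H\in\mathcal H$ with $J(H)\leqslant V_k+\eta$. It can be chosen so that $|M(H)|\leqslant\eta$ if $\beta$ is even, and so that $0\leqslant\tilde H\leqslant1$ if $k=2$.*

*Proof.* Let $\varphi$ be a radial Schwartz function such that $\tilde\varphi$ has compact support, lies in $[0,1]$ and equals 1 near zero. Convolve the minimizer for $V_k$ with a sufficiently narrow rescaling of $\varphi$. This gives a bounded, continuous, radial kernel $H_*$ that satisfies the same constraints, with $J^*(H_*)\leqslant V_k+\eta/2$. If $\beta$ is not even, we are done.

Let $\beta=2m$. Then $\tilde H_*(\omega)=1-c|\omega|^\beta+o(|\omega|^\beta)$, where $c$ is a fixed nonzero multiple of $M(H_*)$. Choose $\theta\in(0,1)$ with $(1-\theta)|M(H_*)|\leqslant\eta$. For $\omega_0>0$ and $t>0$, define $\Delta_t$ by

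$$\tilde\Delta_t(\omega)=\theta c\,\frac{2^mm!}{t^\beta}\,(-1)^m\Big\{e^{-s}-\sum_{l<m}\frac{(-s)^l}{l!}\Big\}\tilde\varphi(\omega/\omega_0),\qquad s=\tfrac12t^2|\omega|^2 .$$

Near zero this equals $\theta c|\omega|^\beta+O(|\omega|^{\beta+2})$. Hence the moments of $\Delta_t$ of order less than $\beta$ vanish, and $M(\Delta_t)=-\theta M(H_*)$.

As $t\to\infty$, the polynomial part of the braces contributes $O(t^{-2})$ to both $\|\Delta_t\|$ and $B(\Delta_t)$. The exponential part is a constant multiple of $t^{-\beta}$ times the $N(0,t^2I)$ density, convolved with a fixed Schwartz function of integral 1. Removing this convolution changes it by $o(1)$ in the norm $B$, and leaves a function of one sign. Therefore $\|\Delta_t\|\to0$ and $B(\Delta_t)\to\theta|M(H_*)|$. For large $t$, the kernel $H=H_*+\Delta_t$ satisfies both required bounds.

If $k=2$, then $c\geqslant0$, and Taylor's theorem gives

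$$0\leqslant\tilde\Delta_t(\omega)\leqslant\theta c|\omega|^\beta\tilde\varphi(\omega/\omega_0).$$

Choose $\omega_0$, before $t$, so small that the right-hand side is at most $1-\tilde H_*(\omega)$ for all $\omega$. Then $0\leqslant\tilde H\leqslant1$. □

Next we turn $H$ into a smoother on a large cube $[0,L]^d$, with $L$ an integer. Given $\varepsilon\in(0,1/4)$, call $[\varepsilon L,(1-\varepsilon)L]^d$ the *core*. Choose a smooth $\vartheta:[0,1]^d\to[0,\pi/2]$ that vanishes near the boundary and equals $\pi/2$ on $[\varepsilon,1-\varepsilon]^d$. Put $\chi(u)=\sin\vartheta(u/L)$ and $\psi(u)=\cos\vartheta(u/L)$. Gluing operators by means of $\chi^2+\psi^2=1$ is a familiar localization device in spectral theory (Cycon et al., 1987).

For a finite measure $\mu$ on $[0,L]^d$, consider three operators on $L^2(\mu)$:

- $H_\mu$, the integral operator with kernel $H(u-v)$;
- $E$, the orthogonal projection on to piecewise polynomials of degree at most $\lfloor\beta\rfloor$ on the unit cells;
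- $P$, the orthogonal projection on to polynomials of degree less than $\beta$.

Define

$$U=\chi H_\mu\chi+\psi E\psi,\qquad T=I-(I-P)(I-U)(I-P).$$

Then $T$ is self-adjoint and reproduces polynomials of degree less than $\beta$. Since

$$T-U=P(I-U)+(I-U)P-P(I-U)P,\tag{A4}$$

$T$ has a kernel $T(u,v)$ with respect to $\mu$. Put

$$r_\mu(u)=\Big\{\int|T(u,v)|\,|u-v|^\beta d\mu(v)\Big\}^2+\int T(u,v)^2d\mu(v).$$

PROPOSITION A4. *Let $k\in\{1,2\}$ and $\varepsilon\in(0,1/4)$. There is a kernel $H$ such that the following holds for every sufficiently large $L$. If $\mu$ runs through a sequence converging weakly to Lebesgue measure on $[0,L]^d$, then eventually $r_\mu\leqslant V_k+A\varepsilon$ on the core and $r_\mu\leqslant A$ everywhere. If $k=2$, then eventually also $0\leqslant T\leqslant I$.*

*Proof.* Take $H$ from Proposition A3, with $\eta\leqslant\varepsilon$ to be chosen. First let $\mu$ be Lebesgue measure.

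In the core, the row of $U$ at $u$ is $H(u-v)\chi(v)$, whose risk is at most $J(H)$. Elsewhere the row is bounded in absolute value by $|H(u-v)|+|E(u,v)|$, so its risk is at most $A$. It remains to bound the correction (A4).

Let $p_1,p_2,\ldots$ be an orthonormal basis of the polynomials of degree less than $\beta$ on $[0,1]^d$, and put $p_l^L(u)=p_l(u/L)$. Then $P(u,v)=L^{-d}\sum_lp_l^L(u)p_l^L(v)$, and

$$(I-U)p_l^L=\chi(I-H_\mu)(\chi p_l^L)+\psi(I-E)(\psi p_l^L).$$

The last term is $O(L^{-\lfloor\beta\rfloor-1})=o(L^{-\beta})$ uniformly.

For the first term, extend $\chi p_l^L$ by zero, which leaves it smooth, and expand it to order $\lfloor\beta\rfloor$ inside the convolution. At displacement $v$ the remainder is at most

$$A_\varepsilon|v/L|^\beta\min\big(1,|v/L|^{\lfloor\beta\rfloor+1-\beta}\big),$$

where $A_\varepsilon$ may depend on $\vartheta$ but not on $H$ or $L$. By dominated convergence it contributes $o(L^{-\beta})$. The polynomial terms of positive degree integrate to zero, except those of degree $\beta$ when $\beta$ is even. Since $H$ is radial, these contribute at most $A_\varepsilon|M(H)|L^{-\beta}$.

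Choose $\eta$ so that $A_\varepsilon\eta\leqslant\varepsilon/2$. For large $L$ we then have $\sup|(I-U)p_l^L|\leqslant\varepsilon L^{-\beta}$. The kernel of (A4) is thus bounded by $A\varepsilon L^{-\beta-d}$, and it changes $r_\mu^{1/2}$ by at most $A\varepsilon$. This proves the bounds for Lebesgue measure.

Now fix $L$ and let $\mu$ converge to Lebesgue measure. The kernels of $E$ and $P$ converge uniformly, because their Gram matrices converge. The functions $Up_l^L$ converge uniformly, because $H$ is uniformly continuous on compact sets. Hence $T(u,v)$ converges uniformly to a limit that is uniformly continuous on each product of unit cells. It follows that $r_\mu$ converges uniformly.

Finally let $k=2$. Since $\tilde H\geqslant0$, we have $H_\mu\geqslant0$ for every $\mu$. For Lebesgue measure, $H_\mu$ is compact and $H_\mu\leqslant I$. An eigenfunction with eigenvalue 1 would have compact support and a Fourier transform vanishing wherever $\tilde H<1$, in particular for all large $|\omega|$. This is impossible, so the norm of $H_\mu$ is less than 1.

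The norm is continuous under weak convergence to Lebesgue measure, as is seen by approximating $H(u-v)$ uniformly by step functions. Thus eventually $0\leqslant H_\mu\leqslant I$. Then $0\leqslant U\leqslant\chi^2+\psi^2=I$, and $0\leqslant T\leqslant I$ follows. □

*Proof of Theorem* 2(ii). Partition $[0,1]^d$ into cells of side $s_n=1/\lceil1/h_n\rceil$. For a cell $G$, let $E_G$ be the matrix of least-squares polynomial regression of degree less than $\beta$ on the design points in $G$, extended by zero. By (4), its rows in $G$ have standardized risk at most $A$ for large $n$.

For $k=0$, use these rows within distance $Ah_n$ of the boundary, with $A$ large enough to accommodate the support of $H_0$ and the unit ball. Elsewhere put $u_j=(x_j-x_i)/h(x_i)$ and

$$S_{ij}=\{ng(x_i)h(x_i)^d\}^{-1}\{H_0(u_j)+q_i(u_j)I(|u_j|\leqslant1)\}.$$

Here $q_i$ is the polynomial of degree less than $\beta$ that makes the moment conditions exact. By (4), $q_i\to0$ and $r_i\to V_0$ uniformly over these rows.

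Let $k\in\{1,2\}$. Fix $\varepsilon$, and take $H$ and a large $L$ from Proposition A4. For each grid point $z$, put $m_z=\lfloor Lh(z)/s_n\rfloor$. Let $G_z$ be the cube with lower corner $z$ and side $m_zs_n$, and retain it if it lies in $[0,1]^d$.

Map $G_z$ on to $[0,L]^d$, using the scale $h_z=m_zs_n/L=h(z)\{1+O(1/L)\}$. Give each design point in $G_z$ the mass $\{ng(z)h_z^d\}^{-1}$. By (4), the resulting measures converge to Lebesgue measure, uniformly in $z$. Let $T_z$ be the matrix of the corresponding operator $T$, extended by zero. It is symmetric, because the masses are equal. If $L$ and then $n$ are large, its rows have standardized risk at most $V_k+A\varepsilon$ in the core and at most $A$ throughout $G_z$.

Put $c_z=(1-\varepsilon)m_z^{-d}$. By uniform continuity of $g$, for large $n$ the integers $m_z$ take at most two consecutive values, $m$ and $m+1$, within distance $ALh_n$ of any given cell $G$. At most $(m+1)^d$ of the cubes $G_z$ contain $G$. For large $L$, therefore,

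$$c_G=1-\sum_{G_z\supset G}c_z\geqslant0 .$$

If $G$ is at distance more than $ALh_n$ from the boundary, at least $(1-A\varepsilon)m^d$ cubes contain it in their cores. These have total weight at least $1-A\varepsilon$. Define

$$S=\sum_zc_zT_z+\sum_Gc_GE_G .$$

This matrix is symmetric. Each of its rows is a convex combination of rows that reproduce polynomials of degree less than $\beta$. Since risk is convex in the row, $r_i\leqslant A$ everywhere, and $r_i\leqslant V_k+A\varepsilon$ at distance more than $ALh_n$ from the boundary.

If $k=2$, each $T_z$ and $E_G$ lies between zero and the diagonal indicator matrix of its cube. The weighted sum of these indicators is $I$, so $0\leqslant S\leqslant I$.

The constant $A$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ sufficiently slowly with $n$ gives the required sequence, and part (i) then gives $\bar r_n\to V_k$. □

*Proof of Theorem* 3. For (i), we have $J^*\geqslant J$, and the minimizer of $J$ is unique. Thus $V_1=V_0$ if and only if $J^*(H_0)=J(H_0)$. By Proposition A2, this fails exactly when $\beta$ is even.

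For (iii), the same reasoning shows that $V_2=V_0$ requires $\tilde H_0\geqslant0$. First let $\beta>1$, and put $N=\lceil\beta/2\rceil$, so that $N<\beta$. By Descartes' rule of signs for real exponents, the positive zeros of $\pm p-b|u|^\beta$, as a function of $|u|$, have multiplicity at most $N$. By (A2), $H_0$ therefore vanishes to order at most $N$ at the outer edge of its compact support, and it is not of class $C^N$.

Suppose that $\tilde H_0\geqslant0$. As $H_0$ is continuous, $\tilde H_0$ is integrable and $H_0(0)>0$. Thus $H_0=p-b|u|^\beta$ near zero. The central difference of order $2N$ and step $t$ along the first axis annihilates $p$. Evaluating it at zero gives

$$\int\tilde H_0(\omega)\sin^{2N}(t\omega_1/2)\,d\omega=O\{\min(1,t^\beta)\}.$$

Integration against $t^{-N-1}dt$ over $(0,\infty)$ gives $\int\tilde H_0|\omega_1|^Nd\omega<\infty$. By radial symmetry $H_0\in C^N$, a contradiction.

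Now let $\beta\leqslant1$. Then $H_0$ is a rescaling of $(1-|u|^\beta)_+$. It is nonnegative, so $\tilde H_0\leqslant1$, and $V_2=V_0$ if and only if $\tilde H_0\geqslant0$. When this holds is known from work on characteristic functions; see Pasenchenko (1996) for $d=2$. We include the short argument.

Since $(1-|u|^\beta)_+=\int_0^1\beta s^{\beta-1}I(|u|\leqslant s)\,ds$, its Fourier transform is a positive multiple of

$$\int_0^{|\omega|}t^\kappa y(t)\,dt,\qquad\kappa=\beta+(d-3)/2,\quad y(t)=t^{1/2}\mathsf J_{d/2}(t),\tag{A5}$$

where $\mathsf J$ is the Bessel function. If $\kappa>0$, Hankel's expansion shows that (A5) oscillates with amplitude of order $|\omega|^\kappa$, so it takes negative values.

If $\kappa\leqslant0$, then $d\leqslant2$. The first arch of $y$ is positive, and the areas of successive arches are nonincreasing. For $d=1$ this is clear, since $y$ is a multiple of $\sin t$. For $d=2$ it is Makai's (1952) comparison theorem, applied to $y''+\{1-3/(4t^2)\}y=0$, whose coefficient is increasing. As $t^\kappa$ is nonincreasing, (A5) is nonnegative. This proves (iii).

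For (ii), let $H\in\mathcal H$, and let $H^\circ\in\mathcal H$ be the even part of $H_+/\int H_+$. Since $\int H_+\geqslant1$, (A3) gives

$$J^*(H)\geqslant4B(H^\circ)^2+\|H^\circ\|^2=s^dJ\{s^{-d}H^\circ(\cdot/s)\}\geqslant s^dV_0,\qquad s=4^{1/(d+4)} .$$

By (A2), $H_0$ is the Epanechnikov kernel, which is nonnegative, so a rescaling of it gives equality. Hence $V_1=4^{d/(d+4)}V_0$. This unique minimizer of $J^*$ is not positive definite, by the proof of (iii), and so $V_2>V_1$.

When $d=1$, the minimum of $J^*$ over rescalings of a nonnegative kernel is proportional to $\{B(H)\|H\|^4\}^{2/5}$. The quantity in braces is $9/125$ for the Epanechnikov kernel. It is $2/27$ for the triangular kernel, whose Fourier transform lies in $[0,1]$. Thus $V_2\leqslant(250/243)^{2/5}V_1$. □

*Proof of Theorem* 4. Take any sequence of design points in a compact subset of $(0,1)^d$, and apply Proposition A1 to these single rows. Every subsequential limit $H$ has $J(H)\leqslant V_0$, so $H=H_0$. The lower bounds on $b_i$ and $v_i$ then force $b_i\to B(H_0)$. No part of the moment of order $\beta$ escapes to infinity, so $|u|^\beta$ is uniformly integrable with respect to $|\nu_i|$.

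Taylor's theorem now gives, for smooth $f$ and uniformly on compact subsets,

$$(Sf-f)(x_i)=h(x_i)^\beta\{c\,\nabla^\beta f(x_i)+o(1)\}.$$

Here $\nabla^\beta$ is the Laplacian raised to the power $\beta/2$, and $c\neq0$ because $H_0$ is radial and $M(H_0)\neq0$. By Theorem 1(i), $a\nabla^\beta$ equals its formal adjoint, where $a=g^{(\beta+d)/(2\beta+d)}$. Comparing the terms of order $\beta-1$ shows that the distributional gradient of $a$ vanishes. □

*Proof of Theorem* 5. We may assume that all the risks are finite. Then $S$ reproduces linear functions, and (5) gives $\sum\pi_i\int u^2d\nu_i=0$. The standardized risk of row $i$ is $(b_i^\circ)^2+v_i$, where $b_i^\circ$ is the supremum of $|\int f\,d\nu_i-f(0)|$ over $|f''|\leqslant2$.

Put $t=(8/3)^{1/2}$ and

$$\phi(u)=\begin{cases}1-3u^2/2,&|u|\leqslant t/4,\\ (t-|u|)_+^2/2,&|u|>t/4.\end{cases}$$

Then $\phi$ is continuously differentiable, $-3\leqslant\phi''\leqslant1$ and $\|\phi\|^2=71t/120$. For any $s>0$, the function $f(u)=-s^2\phi(u/s)-u^2/2$ has $|f''|\leqslant2$. By (A1),

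$$s^2\leqslant b_i^\circ+v_i^{1/2}\{s^{5/2}\|\phi\|+o(1)\}+\tfrac12\int u^2d\nu_i .$$

Averaging with the weights $\pi_i$ removes the last term. The Cauchy–Schwarz inequality then gives $s^4\leqslant\bar r_n^{\,\circ}\{1+s^5\|\phi\|^2+o(1)\}$. Taking $s^5=4/\|\phi\|^2$, we obtain

$$\liminf\bar r_n^{\,\circ}\geqslant\tfrac15\big(4/\|\phi\|^2\big)^{4/5}.$$

The Epanechnikov kernel gives $V_0=(15/4)^{4/5}/5$. The ratio of the two constants is $\{16/(15\|\phi\|^2)\}^{4/5}$, which exceeds 1·08. □
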